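# Toward Map-based Visual-inertial Localization without Observability Constraints: Theory, Limits and Filter Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies visual-inertial localization in uncertain, gravity-unaligned maps. The invariant extended Kalman filter (invariant EKF) of Zhang, Song, Huang, Xiong and Wang keeps four of the ten gauge directions of this problem, and recovers the other six by modifying a Jacobian. We give an invariant EKF that keeps all $4+6M$ gauge directions for $M$ maps, with IMU biases and unmodified Jacobians. With Schmidt updating, it also keeps the unobservable directions caused by sparse matching. For every observation schedule that makes velocity, tilt and biases generically observable, its observability rank never exceeds the generic rank of the true system. A group-affine variant has the same property when a chosen local feature is viewed twice. We then prove two limits, for the bias-free model and in the worst case over linearization points. No group-affine design compatible with Schmidt updating covers all these schedules, and no error definition depending only on the current estimate covers arbitrary schedules. Finally, if each map feature depends on at most $s$ of $n$ independent error sources, and the active state and the number of views per step are bounded, the Schmidt filter can be run exactly in $O(s\log n)$ operations per step.

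## I. Introduction

A robot with a camera and an inertial measurement unit (IMU) can bound its drift by matching images against a pre-built map. The map is itself an estimate, and its frame is usually not aligned with gravity. A filter for this task has to carry the uncertainty of the map at an acceptable cost. It also has to avoid gaining information along directions that the sensors cannot observe.

Zhang et al. [1] formulate the task as an *augmented system*, whose state includes the transformation between the odometry frame and the map frame. For a perfect map, their invariant EKF keeps the four gauge directions of the odometry frame. An imperfect map adds six gauge directions, which that filter loses. They restore these by projecting a measurement Jacobian so that it annihilates a subspace frozen at the first estimate. Schmidt updating then gives a cost linear in the number of map keyframes.

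Later frameworks [2]–[4] make a given unobservable subspace independent of the state, which avoids such projections. In map-based localization, however, there is no single given subspace. If only two map features are matched, the map can rotate about the line joining them. A weakly connected part of the map can deform. These directions depend on the matches, which are unknown when the filter is designed. We will see that a filter can keep all the gauge directions and still lose others.

This work looks for one filter that is correct for all of these situations at once. We call an observation schedule *regular* if it makes velocity, tilt and biases observable under generic motion. One feature tracked through 24 images is enough. The contributions are as follows.

- We give an invariant EKF that keeps the $4+6M$ gauge directions for any gain. With Schmidt updating it gains no spurious rank on any regular schedule, and we determine the unobservable dimension exactly (Theorem 5).
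- We give a variant whose bias-free kinematics is group-affine. It keeps all gauge directions, and it has the same rank guarantee when a chosen local feature is viewed twice (Theorem 7).
- For the bias-free model and worst-case linearization points, we show that neither restriction can simply be dropped. A group-affine filter compatible with Schmidt updating fails on some regular schedule once a map has five features (Theorem 8). Every EKF whose error definition depends only on the current estimate, and whose Jacobians are unmodified, fails on some schedule once there are four local features (Theorem 9).
- For maps with sparsely generated errors, and bounded active state and views per step, we reduce the cost of exact Schmidt updating from linear to logarithmic in the map size (Theorem 10).

Like the theorems of [1], these results concern the linearized system used by the filter. We do not prove statistical consistency of the nonlinear estimator, and we report no experiments.

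## II. Related works

### A. Observability and consistency

First-estimate and observability-constrained filters enforce a null space by altering Jacobians [5], [6]. Invariant filters instead choose a group in which changes of the reference frame are left multiplications [7]–[10]. We use this principle for the gauge directions. Relative poses as state variables are familiar from robocentric odometry [11], and attaching a feature to a keyframe is familiar from anchored parameterizations [12].

The closest general results are the affine EKF of Song, Zhao and Huang [2] and the transformation frameworks of Hao, Tian and He [3], [4]. They relate correct observability to a state-independent unobservable subspace, and they construct an error transformation from a basis of that subspace. Applied to the gauge directions, they yield the property in Theorem 5(a), though not necessarily a Lie group. To first order, our error is also one of their transformations. What we add is a single choice that works for every regular schedule, together with limits on all other choices. The matrix describing the additional directions is a rigidity matrix of the kind used for bearing networks [13].

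### B. Cost of map uncertainty

The Schmidt filters of [1], [14], [15] have a cost per step that is at least linear in the number of map variables kept. DuToit et al. [14] store the cross-covariance relative to a Cholesky factor of the map information, and we borrow that representation. Compressed filters [16], [17] defer the update of distant variables until the robot changes region. We also defer work, using the standard lazy tags of a segment tree, so that no step touches the whole map.

## III. Preliminary and problem statement

### A. Theoretical background

The group $SE_n(3)$ consists of tuples $(R,x_1,\dots,x_n)\in SO(3)\times\mathbb R^{3n}$, with product $(RR',x_1+Rx_1',\dots,x_n+Rx_n')$. Thus $SE_1(3)=SE(3)$. We define the right-invariant error $\epsilon$ by $x=\exp(\epsilon)\hat x$, where hats denote estimates. A twist $\zeta=(\alpha,\beta)$ acts on a point by $\zeta\cdot F=\alpha\times F+\beta$.

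A system $\dot x=f_u(x)$ on a matrix group is *group-affine* if $f_u(ab)=f_u(a)b+af_u(b)-af_u(I)b$. This holds exactly when the invariant error evolves independently of the trajectory [8, Theorem 1].

### B. Map-based localization problem

In the odometry frame $L$, the robot has orientation $R$, velocity $v$ and position $p$, and there are local features $f_1,\dots,f_K$. The IMU biases are $b=(b_g,b_a)$. Map $i$, for $i=1,\dots,M$, contains keyframe poses $(R_m,c_m)$ and features $F_j$ in its own frame. The augmented variable $T_i\in SE(3)$ maps that frame to $L$. The noise-free kinematics is

$$\dot R=R(\omega-b_g)_\times,\qquad \dot v=R(a-b_a)+g,\qquad \dot p=v,\tag{1}$$

with all other variables constant and gravity $g$ along $e_3$. The *bias-free model* omits $b$.

A *view* is a measurement $h(z)$ with

$$z=R^\top(f_l-p),\qquad z=R^\top(T_iF_j-p),\qquad\text{or}\qquad z=R_m^\top(F_j-c_m).\tag{2}$$

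The first two are robot views and the third is a keyframe view. The camera is central, so $\ker\nabla h(z)=\mathbb Rz$. We require $z\ne0$ and ignore field-of-view limits. As in the analysis of [1], the camera and IMU frames coincide and the local features are kept in the state.

**Definition 1.** A *schedule* is a list of times $t_0<\dots<t_N$ with a set of views, possibly empty, at each time. A *run* is a sequence of predicted and corrected states $(\hat x_k^-,\hat x_k^+)$ in which $\hat x_{k+1}^-$ follows from $\hat x_k^+$ by (1), under continuous inputs. The corrections are arbitrary. A *Schmidt run* never changes the estimates of the keyframes and map features. An *ideal run* has $\hat x_k^+=\hat x_k^-$ for all $k$, and so is a true trajectory.

Let $H_k$ be the measurement Jacobian at $\hat x_k^-$, and let $\Phi_k$ be the transition matrix from $\hat x_k^+$ to $\hat x_{k+1}^-$. The observability matrix $\mathcal O$ stacks the blocks

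$$H_k\Phi_{k-1}\cdots\Phi_0,\qquad k=0,\dots,N.\tag{3}$$

On ideal runs its nullity does not depend on the error definition. Let $d^*$ be its smallest value over ideal runs. This value is attained *generically*, that is, on an open dense set of initial states and inputs (Appendix A).

**Definition 2.** A schedule is *regular* if, on generic ideal runs, every vector of $\ker\mathcal O$ leaves $R^\top v$, $R^\top g$ and $b$ unchanged to first order. An EKF is *faithful* to a schedule if $\dim\ker\mathcal O\ge d^*$ on every Schmidt run.

## IV. Invariant EKF for imperfect maps

### A. Lie group and state

We replace $T_i$ by the pose of the robot in map $i$,

$$Y_i=(Q_i,y_i)=T_i^{-1}(R,p).$$

The local state $X=(R,v,p,f_1,\dots,f_K)$ is retained. Hence $T_i$ can be recovered, and no map needs to be gravity-aligned. We assign each map feature $j$ to a host keyframe $m(j)$ of the same map. Let $Z_m$ consist of $(R_m,c_m)$ and the $n_m$ features hosted by $m$.

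**Definition 3.** The state $(X,b,(Y_i),(Z_m))$ is regarded as an element of the direct product

$$\mathcal G=SE_{2+K}(3)\times\mathbb R^6\times SE(3)^M\times\prod_m SE_{1+n_m}(3).\tag{4}$$

The error of $X$ is $(\theta,\nu,\rho,\phi_1,\dots,\phi_K)$, that of $b$ is $\tilde b$, and that of $Y_i$ is $\zeta_i=(\alpha_i,\beta_i)$. The *map errors* are those of the $Z_m$. They consist of a twist $\kappa_m=(\kappa_m^r,\kappa_m^t)$ for each keyframe and a vector $\psi_j$ for each feature. We write

$$d_l=\phi_l-\rho,\qquad \delta F_j=\kappa^r_{m(j)}\times\hat F_j+\psi_j.\tag{5}$$

To first order, $\delta F_j=F_j-\hat F_j$.

### B. Propagation

Since $T_i$ is constant, $\dot Q_i=Q_i(\omega-b_g)_\times$ and $\dot y_i=Q_iR^\top v$. Substitute $R\approx(I+\theta_\times)\hat R$, $v\approx\hat v+\theta\times\hat v+\nu$ and the analogous expressions for the other variables. This gives

$$\begin{aligned}
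\dot\theta&=-\hat R\tilde b_g, & \dot\nu&=g\times\theta+\hat v\times\dot\theta-\hat R\tilde b_a,\\
\dot\rho&=\nu+\hat p\times\dot\theta, & \dot\phi_l&=\hat f_l\times\dot\theta,\\
\dot\alpha_i&=-\hat Q_i\tilde b_g, & \dot\beta_i&=\hat Q_i\hat R^\top\nu+\hat y_i\times\dot\alpha_i.
\end{aligned}\tag{6}$$

The bias errors and map errors are constant. These equations define $\Phi_k$. The covariance is propagated by $P_{k+1}^-=\Phi_kP_k^+\Phi_k^\top+\Sigma_k$, where $\Sigma_k\succeq0$ accounts for IMU noise.

### C. Updating

A robot view of a map feature has $z=Q_i^\top(F_j-y_i)$. The first-order variations of the three vectors in (2) are therefore

$$\hat R^\top d_l,\qquad \hat Q_i^\top(\delta F_j-\zeta_i\cdot\hat F_j),\qquad \hat R_m^\top(\delta F_j-\kappa_m\cdot\hat F_j).\tag{7}$$

Multiplying by $\nabla h(\hat z)$ gives $H_k$. With residual $r$, measurement covariance $V\succ0$ and gain $\mathbf K$, the update is

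$$\hat x^+=\exp(\mathbf Kr)\hat x^-,\qquad P^+=(I-\mathbf KH)P^-(I-\mathbf KH)^\top+\mathbf KV\mathbf K^\top.\tag{8}$$

The Schmidt gain is the Kalman gain with its map rows set to zero. Because (4) is a direct product, this gain corrects only the *active part* $(X,b,(Y_i))$ and produces a Schmidt run. All Jacobians are evaluated at the current estimate.

## V. Observability analysis

### A. Regular schedules

The variations of $R^\top v$ and $R^\top g$ are $\hat R^\top\nu$ and $\hat R^\top(g\times\theta)$. Define the *static subspace*

$$\mathcal S=\{\epsilon:\ \nu=0,\ g\times\theta=0,\ \tilde b=0\}.\tag{9}$$

A schedule is regular exactly when $\ker\mathcal O\subseteq\mathcal S$ on generic ideal runs. The next lemma shows that this is a mild condition. Its constants are not optimized.

**Lemma 4.** (One track suffices) A schedule is regular if the robot views one feature, local or from a map, at 24 or more times. In the bias-free model, six times suffice.

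*Proof.* See Appendix A.

### B. Observability of the proposed filter

The *gauge subspace* is $\mathcal N=\mathcal N_L\oplus\mathcal N_1\oplus\dots\oplus\mathcal N_M$, where unlisted components are zero in the following description.

- In $\mathcal N_L$, $\theta$ is parallel to $g$ and $\phi_1=\dots=\phi_K=\rho$.
- In $\mathcal N_i$, there is one twist $(\alpha,\beta)$ with $\zeta_i=\kappa_m=(\alpha,\beta)$ and $\psi_j=\beta$ for all keyframes and features of map $i$.

This subspace is constant and has dimension $4+6M$.

By (7), the Jacobian of a view at time $t_k$ annihilates an error exactly when, respectively,

$$(\hat f_{l,k}^--\hat p_k^-)\times d_l=0,\tag{10a}$$

$$(\hat F_j-\hat y_{i,k}^-)\times(\delta F_j-\zeta_i\cdot\hat F_j)=0,\tag{10b}$$

$$(\hat F_j-\hat c_m)\times(\delta F_j-\kappa_m\cdot\hat F_j)=0.\tag{10c}$$

Let $o_l$ be the number of views of local feature $l$, and let $\Lambda_l\subseteq\mathbb R^3$ be the common solution space of its equations (10a).

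For map $i$, collect all scheduled equations (10b) and (10c) in one set of unknowns $(\zeta_i,(\kappa_m),(\delta F_j))$. Their coefficient matrix is the *rigidity matrix* $\mathcal R_i$. It depends only on the points $\hat F_j$, $\hat c_m$ and $\hat y_{i,k}^-$. Write $6+\chi_i$ for its smallest nullity over all positions of these points. Thus $\chi_i\ge0$ counts the infinitesimal deformations, other than rigid motions, that the views generically allow.

**Theorem 5.** (Real observability with imperfect maps) For the filter of Sec. IV, with or without biases, the following hold.

(a) For every schedule and every run, $\mathcal N\subseteq\ker\mathcal O$.

(b) For every schedule and every Schmidt run, in the coordinates (5),

$$\ker\mathcal O\cap\mathcal S=\mathcal N_L\oplus\bigoplus_{l=1}^K\Lambda_l\oplus\bigoplus_{i=1}^M\ker\mathcal R_i.\tag{11}$$

(c) For every regular schedule,

$$d^*=4+6M+\sum_{i=1}^M\chi_i+\sum_{l=1}^K\max(3-2o_l,0).\tag{12}$$

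The filter is faithful to the schedule, and $\dim\ker\mathcal O=d^*$ on generic Schmidt runs.

*Proof.* See Appendix B.

For $M=1$, part (a) keeps ten directions where the unconstrained filter of [1] keeps four. Part (c) shows when ten is the whole count: $\chi_1$ must vanish, and each local feature must be viewed at least twice.

The perfect-map case follows by deleting the map errors. Then $\mathcal N=\mathcal N_L$, and $6+\chi_i$ is replaced by the generic nullity of the six remaining columns of $\mathcal R_i$.

For example, [1, Sec. VI] uses one tracked local feature, one tracked map feature and one keyframe. Here $\mathcal R_1$ has 15 columns and generic rank $3+2$, so $d^*=14$. With a perfect map, $d^*=7$. The numbers ten and four in [1] should therefore be read as dimensions of the gauge subspace.

The same structure bounds the information along weakly observable directions.

**Corollary 6.** (Information bound) Suppose $P_0^-\succ0$. For any gains in (8) and every $\epsilon\in\mathcal S$,

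$$\epsilon^\top(P_k^+)^{-1}\epsilon\le\epsilon^\top(P_0^-)^{-1}\epsilon+\sum_{k'=0}^k(H_{k'}\epsilon)^\top V_{k'}^{-1}(H_{k'}\epsilon).\tag{13}$$

In particular, the information along a vector of $\ker\mathcal O\cap\mathcal S$ never exceeds its initial value.

*Proof.* See Appendix B.

### C. A group-affine variant

The bias-free kinematics in [1] is group-affine. Ours is not, because of the factor $\hat Q_i\hat R^\top$ in (6). When $K\ge1$, this property can be recovered by replacing $Y_i$ with

$$Y_i^\circ=(Q_i,y_i^\circ)=T_i^{-1}(R,f_1)$$

and using the group (4) again. We call the result the *anchored filter*.

**Theorem 7.** (Observability of the anchored filter) The bias-free kinematics of the anchored filter is group-affine. With or without biases, $\mathcal N\subseteq\ker\mathcal O$ for every schedule and every run. The filter is faithful to every regular schedule with $o_1\ge2$.

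*Proof.* See Appendix C.

This extends the perfect-map theorem of [1] to imperfect maps while retaining both group-affine kinematics and constant gauge directions.

### D. Intuitive explanation

Equations (10b) and (10c) have the same form. Seen from a map, the robot views are extra keyframes, and on $\mathcal S$ they move as one rigid camera rig with twist $\zeta_i$. A correction changes where the next camera of this rig is placed. Each camera is linearized only once, and the map estimate is fixed. Therefore $\mathcal R_i$ is always the rigidity matrix of an actual scene, however large the corrections are. On a Schmidt run, the terms of map $i$ in (13) are the Fisher information of that scene.

## VI. Limits of other error definitions

To first order, any other error definition that depends only on the current estimate has the form $E(\hat x)\epsilon$, with $E(\hat x)$ invertible. We call $E$ an *error frame*. This class includes invariant EKFs for all Lie group structures on the state space, and the state-dependent transformations of [2]–[4]. It excludes filters that alter their Jacobians.

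Put $C(x,x')=E(x')^{-1}E(x)$. Up to an invertible factor on the right, the observability matrix of the EKF with frame $E$ has blocks

$$H_k\Phi_{k-1}C_{k-1}\cdots\Phi_0C_0,\qquad C_k=C(\hat x_k^-,\hat x_k^+).\tag{14}$$

Let $\mathcal A$ be the subspace on which all map errors vanish. The frame is *Schmidt-compatible* if $E(x)\mathcal A$ does not depend on $x$. This is what allows the map to be held fixed by zeroing a fixed set of rows of the gain. The error of [1] and both of ours have this property. For a perfect map the condition is empty.

**Theorem 8.** (Necessity of the relative-pose error) Consider the bias-free model, with at least five features in map 1. Let $E$ be Schmidt-compatible and faithful to every regular schedule that consists of robot views of a single map feature.

(a) Let $x$ and $x'$ share a map estimate in which five features of map 1 have no four coplanar. Then $C=C(x,x')$ preserves $\mathcal S\cap\mathcal A$, and there is a scalar $\lambda\ne0$ such that $\zeta_1(C\epsilon)=\lambda\zeta_1(\epsilon)$ on this subspace.

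(b) The transition matrix in the frame $E$ depends on the state. In particular, $E$ is not the invariant error of a group for which the kinematics is group-affine.

*Proof.* See Appendix D.

Hence the invariant EKF of [1] loses a direction on some regular schedule even with a perfect map. The anchored filter also does so, although it keeps every gauge direction. Making the gauge subspace constant is thus strictly weaker than Theorem 5(c).

**Theorem 9.** (No frame covers all schedules) In the bias-free model with $K\ge4$, no error frame is faithful to every schedule.

*Proof.* See Appendix E.

Both theorems use the freedom of Definition 1 to choose the corrections. They rule out a guarantee valid for all linearization points. They do not say how often a particular filter meets the offending corrections.

## VII. Schmidt invariant filter with logarithmic cost

### A. Schmidt updating with error sources

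Model the map error as $Bw$, where $w\in\mathbb R^n$ has identity covariance. We call the entries of $w$ *sources*. In this section the keyframe views are used once, to build this prior, and only robot views are processed online.

Let $\epsilon_a$ be the active error, $P_a$ its covariance, and $\Gamma=\operatorname{Cov}(\epsilon_a,w)$. The linearized residual is $H_a\epsilon_a+Jw$ plus noise, where $J$ is the map block of $H$ multiplied by $B$. With the Schmidt gain, (8) becomes

$$\begin{aligned}
S&=H_aP_aH_a^\top+H_a\Gamma J^\top+J\Gamma^\top H_a^\top+JJ^\top+V,\\
\mathbf K_a&=(P_aH_a^\top+\Gamma J^\top)S^{-1},\\
P_a&\leftarrow P_a-\mathbf K_aS\mathbf K_a^\top,\qquad
\Gamma\leftarrow(I-\mathbf K_aH_a)\Gamma-\mathbf K_aJ.
\end{aligned}\tag{15}$$

Propagation multiplies $\Gamma$ on the left by the active block of $\Phi_k$.

**Theorem 10.** (Cost of exact Schmidt updating) Suppose that each $\delta F_j$ depends on at most $s\ge1$ sources and that $\Gamma=0$ initially. Suppose also that the active dimension and the number of views per step are bounded. After $O(n)$ initialization, the active estimate and $P_a$ can be computed exactly with $O(s\log n)$ arithmetic operations per step in the worst case. The memory is $O(n)$ beyond the stored map and $B$.

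*Proof.* See Appendix F.

### B. Complexity analysis

**Independent keyframes.** The experiments of [1] assign independent errors to the keyframes. Suppose also that each feature is triangulated from at most $\ell$ keyframes, with independent pixel noise. To first order, its error depends on those keyframes and on three sources of its own, so $s\le6\ell+3$. For bounded $\ell$ the cost is $O(\log n)$, compared with the linear cost in [1]. Because the feature errors are retained, repeated matches of one feature are also correlated correctly.

**Bundle-adjusted maps.** Let the map have a positive definite information matrix $U^\top U$, with $U$ upper triangular, and take $B=U^{-1}$. The off-diagonal nonzeros of a row of $U$ lie at ancestors of that index in the elimination tree [18]. By back substitution, the same holds for $U^{-1}$. A graph with $n$ vertices and treewidth $\tau\ge1$ has an ordering whose elimination tree has height $O(\tau\log n)$ [19]. With this ordering and $B$ computed offline, the cost per step is $O(\tau\log^2n)$.

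For a general dense map covariance, Theorem 10 gives no improvement. The cost of image matching is not included.

## VIII. Conclusion

Using the robot pose in each map as a group variable removes the need for observability constraints in the imperfect augmented system. With Schmidt updating, one filter is faithful to all regular schedules, and rigidity matrices describe its unobservable directions beyond the gauge. In the bias-free model, no Schmidt-compatible group-affine design has the same guarantee, and no error frame extends it to all schedules. For sparsely generated map errors, the filter can be run at logarithmic cost. Classifying the irregular schedules, bounding the nonlinear error and evaluating the filter experimentally remain open.

## Appendix A: Genericity and proof of Lemma 4

Ideal runs are parameterized by an initial state and an input in $C([t_0,t_N],\mathbb R^6)$. Schmidt runs have the corrected active states as further parameters. Both parameter spaces are connected analytic manifolds.

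Write the measurement rows in the cross-product form (10), which does not change their kernels. The entries of $\mathcal O$ are then analytic in the parameters, since the differential equations are polynomial in the state and affine in the input. A minor that is not identically zero is nonzero on an open dense set. Hence any finitely many matrices of this kind attain their maximal ranks simultaneously on an open dense set.

Every smooth curve $(R(t),p(t))$ is an ideal run, because the inputs can be read off from (1). We may therefore prescribe the motion freely on disjoint time intervals.

Consider the tracked feature along an ideal run. For a local feature, put $u=f_l-p$ and $d=d_l$. For a map feature, put $u=RQ_i^\top(F_j-y_i)$ and $d=RQ_i^\top(\delta F_j-\zeta_i\cdot F_j)$. Since $RQ_i^\top$ is constant, (6) gives in both cases

$$\dot d=-\nu-u\times R\tilde b_g,$$

and each view imposes $u\times d=0$. These rows depend only on the initial values of $d$, $\nu$, $g\times\theta$ and $\tilde b$. Their kernel therefore contains

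$$\mathcal K=\{\epsilon\in\mathcal S:\ d=0\}.$$

It suffices to find one ideal run on which the kernel equals $\mathcal K$. The rank of these rows is then maximal on that run, so their kernel is $\mathcal K\subseteq\mathcal S$ generically.

**Without biases.** Here

$$d(t)=d(0)-t\nu(0)-\tfrac12t^2\,g\times\theta.\tag{16}$$

Choose $u=e_1$ at three views and $u=e_2$ at three others. Each component of $d(t)$ has at least three zeros and so vanishes identically. The kernel is $\mathcal K$.

**With biases.** Divide 24 views into six consecutive groups of four, and let the robot rest during each group. Use the six pairs $(R,u)\in\{I,R',R''\}\times\{g,e_1\}$, where $R'$ and $R''$ are quarter turns about $e_1$ and $e_2$. During a rest,

$$\ddot d=R\tilde b_a-g\times\theta,\qquad d^{(3)}=g\times R\tilde b_g.$$

Thus $d$ is a polynomial of degree at most three, and four views force $u\times d\equiv0$ throughout the rest.

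For $u=g$, the third derivative gives $g\times R\tilde b_g=0$. Taking $R=I$ and $R=R'$ gives $\tilde b_g=0$, so $\theta$ is constant on the whole run.

The second derivative, for both values of $u$, now gives $R\tilde b_a=g\times\theta$ for all three rotations. Hence $\tilde b_a$ is fixed by $R'$ and $R''$, so $\tilde b_a=0$ and $g\times\theta=0$.

It follows that $\nu$ is constant, and the first derivative gives $\nu=0$. Finally, $d$ is constant and parallel to both $g$ and $e_1$, so $d=0$. ∎

## Appendix B: Proofs of Theorem 5 and Corollary 6

All right-hand sides of (6) vanish on $\mathcal S$, whatever the estimate. Thus

$$\Phi_k\epsilon=\epsilon\qquad\text{for all }\epsilon\in\mathcal S.\tag{17}$$

A vector of $\mathcal S$ therefore lies in $\ker\mathcal O$ exactly when it satisfies all scheduled equations (10).

(a) We have $\mathcal N\subseteq\mathcal S$. On $\mathcal N$, (5) gives $d_l=0$ and $\delta F_j=\zeta_i\cdot\hat F_j=\kappa_m\cdot\hat F_j$ for every value of $\hat F_j$. So (10) holds on every run.

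(b) On a Schmidt run, $\hat F_j$ is fixed. Hence (5) is the same linear change of coordinates at all steps. As coordinates on $\mathcal S$, take $(e_3^\top\theta,\rho)$, the vectors $d_l$, and $(\zeta_i,(\kappa_m),(\delta F_j))$ for each map. The first four coordinates do not occur in (10), and they parameterize $\mathcal N_L$. Each equation involves only one $d_l$ or only the variables of one map. This proves (11).

(c) One view imposes two conditions on $d_l$. So, on every Schmidt run,

$$\dim\Lambda_l\ge\max(3-2o_l,0),\qquad \dim\ker\mathcal R_i\ge6+\chi_i.\tag{18}$$

By (11), $\dim\ker\mathcal O$ is at least the right-hand side of (12).

Each inequality in (18) is an equality on some ideal run, because the features, keyframes and robot positions at the sampling times can be prescribed freely. By Appendix A, all of them are equalities on generic ideal runs. Regularity gives $\ker\mathcal O\subseteq\mathcal S$ generically as well. Ideal runs are Schmidt runs, so (11) now proves (12), and hence faithfulness. The smallest nullity over Schmidt runs is therefore $d^*$, and it is attained generically. ∎

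For Corollary 6, the matrix in (8) is smallest, in the positive semidefinite order, for the Kalman gain. Hence $P_k^+\succ0$ and

$$(P_k^+)^{-1}\preceq(P_k^-)^{-1}+H_k^\top V_k^{-1}H_k.$$

Also $P_{k+1}^-\succeq\Phi_kP_k^+\Phi_k^\top$. With (17), this gives $\epsilon^\top(P_{k+1}^-)^{-1}\epsilon\le\epsilon^\top(P_k^+)^{-1}\epsilon$ on $\mathcal S$. Induction proves (13). This is the information argument of [7], applied to all of $\mathcal S$. ∎

## Appendix C: Proof of Theorem 7

Without biases, $\dot Q_i=Q_i\omega_\times$ and $\dot y_i^\circ=0$. This is a left-invariant system on $SE(3)$, so it is group-affine. The kinematics of $X$ is group-affine [8], and each $Z_m$ is constant. The factors evolve separately, so the product system is group-affine.

With biases, the last line of (6) becomes $\dot\alpha_i=-\hat Q_i\tilde b_g$ and $\dot\beta_i=\hat y_i^\circ\times\dot\alpha_i$. Hence (17) still holds. A robot view of a map feature now has

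$$z=Q_i^\top(F_j-y_i^\circ)+R^\top(f_1-p),$$

with variation $\hat Q_i^\top(\delta F_j-\zeta_i\cdot\hat F_j)+\hat R^\top d_1$. When $d_1=0$, its equation is (10b) with $\hat y_i=\hat T_i^{-1}\hat p$. The other views are unchanged.

Since $d_1=0$ on $\mathcal N$, the proof of Theorem 5(a) applies. On a Schmidt run, $\ker\mathcal O$ contains the right-hand side of (11) with $\Lambda_1$ omitted. If $o_1\ge2$, feature 1 contributes zero to (12). So (18) gives $\dim\ker\mathcal O\ge d^*$. ∎

## Appendix D: Proof of Theorem 8

**Tracked features give invariant subspaces.** Fix a feature and its subspace $\mathcal K$ from Appendix A. This subspace is the same at two states $x,x'$ with the same map estimate. Schedule six views before time 0 and six after it. The schedule is regular, and $d^*=\dim\mathcal K$.

Choose a run that arrives at $x$ at time 0, is corrected to $x'$, and has no other correction. On each side, use the six positions of Appendix A. By (14) and (17), the null space, expressed just before the correction, is $\mathcal K\cap C^{-1}\mathcal K$. Faithfulness forces

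$$C\mathcal K=\mathcal K.\tag{19}$$

This argument applies to both local and map features.

(a) Write $W=\mathcal S\cap\mathcal A$, and number the five features $1,\dots,5$. Schmidt compatibility gives $C\mathcal A=\mathcal A$. By (19), $C$ therefore preserves each

$$W_j=\{\epsilon\in W:\ \zeta_1\cdot\hat F_j=0\}.$$

It also preserves their intersection $W_0=\{\epsilon\in W:\zeta_1=0\}$.

Identify $W/W_0$ with $\mathbb R^6$ through $\zeta_1$. For $j\ne j'$, the space $(W_j\cap W_{j'})/W_0$ is spanned by

$$\ell_{jj'}=(\hat F_{j'}-\hat F_j,\ \hat F_j\times\hat F_{j'}).$$

This vector is the exterior product of the homogeneous coordinates of the two points. The six edges of a tetrahedron therefore give a basis of $\mathbb R^6$. Hence $W=\sum_jW_j$ is preserved, and every $\ell_{jj'}$ is an eigenvector of the induced map on $W/W_0$.

For fixed $j$, the four vectors $\ell_{jj'}$ lie in the three-dimensional space $W_j/W_0$. Any three are independent, since no four features are coplanar. Their linear relation is thus unique up to scale and has no zero coefficient. Applying $C$ to this relation shows that the four eigenvalues agree. Since $\ell_{jj'}=-\ell_{j'j}$, all ten eigenvalues agree, and the induced map is a nonzero scalar.

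(b) Take a map estimate as in (a). Let $x$ and $x'$ have zero velocity and differ only in $Q_1$, with $Q_1R^\top g$ and $Q_1'R^\top g$ not parallel. Both are equilibria for the input $\omega=0$, $a=-R^\top g$. If the transition matrix in the frame $E$ were the same at both, we would have $C\Phi(x)=\Phi(x')C$. Then $C$ would map the image of $(\Phi(x)-I)^2$ onto that of $(\Phi(x')-I)^2$.

For a time step $\Delta$, (6) shows that the only nonzero components of $(\Phi(x)-I)^2\epsilon$ are

$$\rho=\Delta^2\,g\times\theta,\qquad\beta_i=\Delta^2Q_iR^\top(g\times\theta).$$

This image lies in $W$, and its $\zeta_1$-components form the plane $\{0\}\times(Q_1R^\top g)^\perp$. By (a), the induced map preserves that plane. The corresponding plane for $x'$ is different, which is a contradiction. The last assertion follows from [8, Theorem 1]. ∎

## Appendix E: Proof of Theorem 9

Suppose that $E$ is faithful to every schedule. Choose $x$ and $x'$ with the same map estimate. Let the local features $f_1,\dots,f_4$ of $x$ be non-coplanar, and let the features $f_1',\dots,f_4'$ of $x'$ be distinct and coplanar. Put $C=C(x,x')$ and $\iota=(\nu,g\times\theta)$.

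**Step 1: the form of $C$.** By (19), $C$ preserves $\mathcal K_l=\{\iota=0,\ d_l=0\}$ for each $l$. It thus preserves $\mathcal K_1+\mathcal K_2=\{\iota=0\}$. Consequently $\iota(C\epsilon)$ depends only on $\iota(\epsilon)$, and

$$d_l(C\epsilon)=G_l\,d_l(\epsilon)+L_l\,\iota(\epsilon)$$

for some matrices $G_l$ and $L_l$. The map induced by $C$ on the quotient by $\mathcal K_l$ is invertible and block triangular. So $G_l$ is invertible.

**Step 2: two views of three features.** Choose distinct $a,b,c\in\{1,2,3,4\}$. View these three features at a time $t<0$ and at time 1, from positions $p$ and $p'$.

On an ideal run, the twelve rows depend on twelve scalars. These are the three vectors $d_l(t)$ and the difference $d_l(1)-d_l(t)$, which by (16) is the same for all $l$. The rows annihilate the nonzero choice $d_l(t)=f_l-p$, $d_l(1)=f_l-p'$. Every ideal run therefore has rank at most 11.

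Now take a run with the single correction $x\to x'$ at time 0. The positions $p$ and $p'$ can be chosen freely. In terms of the error just before the correction, the equations are

$$(f_l-p)\times\big(d_l-t\nu-\tfrac12t^2g\times\theta\big)=0,\qquad (f_l'-p')\times(G_ld_l+B_l\iota)=0,$$

where $B_l$ does not depend on $t$, $p$ or $p'$. Put

$$n_l=(f_l-p)\times G_l^{-1}(f_l'-p').$$

If $n_l\ne0$, these equations determine $d_l$ and leave the single condition

$$n_l^\top\big(t\nu+\tfrac12t^2g\times\theta+G_l^{-1}B_l\iota\big)=0.$$

The determinant of the coefficients of $\nu$ in the three conditions is a polynomial in $t$. Its $t^3$ coefficient is $\det[n_a,n_b,n_c]$. If this were nonzero, the rank would be 12 for large $|t|$, contradicting faithfulness. Hence

$$\det[n_a,n_b,n_c]=0\qquad\text{for all }p,p'.\tag{20}$$

Positions that coincide with a feature are included by continuity.

**Step 3: the matrices $G_l$ match the directions between features.** Write $w_{lb}=G_l^{-1}(f_l'-f_b')$, which is nonzero for $l\ne b$. In (20), put $p'=f_b'-\eta G_bz$ and $p=f_c-\eta z'$. Divide by $\eta^2$ and let $\eta\to0$. This gives

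$$\det\big[(f_a-f_c)\times w_{ab},\ (f_b-f_c)\times z,\ z'\times w_{cb}\big]=0\qquad\text{for all }z,z'.$$

If $w_{cb}$ is not parallel to $f_c-f_b$, the last two columns range over two different planes. Their cross products then span $\mathbb R^3$, so the first column vanishes. For all distinct $a,b,c$ we obtain

$$w_{cb}\nparallel f_c-f_b\quad\Longrightarrow\quad w_{ab}\parallel f_a-f_c.\tag{21}$$

Suppose that the premise holds for some $b,c$, and let $a,a'$ be the other two indices. Then $w_{ab}\parallel f_a-f_c$ and $w_{a'b}\parallel f_{a'}-f_c$. No three of the $f_l$ are collinear, so $w_{ab}\nparallel f_a-f_b$. Applying (21) to $(a',b,a)$ gives $w_{a'b}\parallel f_{a'}-f_a$. This makes $f_{a'},f_a,f_c$ collinear, which is impossible.

Hence $w_{cb}\parallel f_c-f_b$ for all $b\ne c$. In particular, $G_1^{-1}$ maps the dependent vectors $f_1'-f_b'$, $b=2,3,4$, to nonzero multiples of the independent vectors $f_1-f_b$. This is a contradiction. ∎

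## Appendix F: Proof of Theorem 10

Let $D$ bound the active dimension and $c$ the number of views per step. The matrix $J$ has at most $cs$ nonzero columns. By (15), a step needs only two kinds of operations on $\Gamma$:

- a bounded number of left multiplications of the whole matrix;
- reading and changing at most $cs$ columns.

All remaining work costs $O(s)$ for bounded $c$ and $D$.

Use a balanced binary tree with $n$ leaves. Each leaf stores a $D$-vector, initially zero. Each internal node stores a $D\times D$ tag, initially the identity. We maintain the invariant that column $j$ of $\Gamma$ equals the product of the tags from the root down to leaf $j$, applied to the vector at that leaf.

To multiply $\Gamma$ on the left by a matrix, multiply the root tag on the left by it. This costs $O(D^3)$.

To access column $j$, descend from the root. At each internal node on the path, multiply the contents of both children on the left by the node's tag, and reset that tag to the identity. This preserves the invariant. On arrival, the leaf holds column $j$ itself, which can be read or changed. The cost is $O(D^3\log n)$, and no tag is ever inverted.

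A step therefore costs $O(s\log n)$, and the tree occupies $O(nD^2)=O(n)$ words. ∎
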